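# The Price of Group Fairness for Robust Graph Covering in Directed Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust graph covering, a planner selects $I$ monitors in a network of $N$ people, and any $J$ of them may fail. We study how much worst-case coverage is lost by imposing maximin fairness across $C$ groups. Consider a directed stochastic block model with a fixed number of groups of linear size, whose largest expected out-degree is bounded away from zero and is $o(N)$. For every budget $I\to\infty$ and every $J<I$ with $J=o(N)$, we prove that the price of group fairness is at most $1-\rho\,(I-CJ)/(I-J)+o(1)$. Here $\rho$ is the smallest expected in-degree divided by the largest expected out-degree. The bound does not depend on homophily or on the group proportions. It follows from a guarantee for the worst-off group that is best possible for every $\rho$, every $C\ge2$ and every failure rate below $1/C$. In particular, fairness is asymptotically free when degrees are balanced and $J=o(I)$. For $I=o(N)$ we determine the whole fairness–coverage frontier, in undirected models too, and exhibit a failure rate at which the price jumps. For linear budgets, positive arc probabilities of order $1/N$ and a sufficiently small linear number of failures, we prove that the frontier converges.

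## 1 Introduction

**Motivation.** Peer-based programs for suicide prevention or disaster preparedness train a few people to watch over their contacts, knowing that some trainees will be unavailable. Rahmattalabi et al. [1] modeled this as robust graph covering. They showed that maximizing coverage can leave some racial groups far behind, and they proposed maximin fairness constraints as a remedy. An agency considering such constraints needs to know what they cost.

On worst-case networks they can cost nearly all of the coverage [1, Lemma 2]. In the experiments of [1], with a third of the nodes trained, they cost 0.3% on average without failures and at most 6.4% with failures. To understand typical networks, [1] studies the stochastic block model (SBM). That analysis requires $I=O(\log N)$ and almost disconnected communities, so that coverage is essentially a sum of degrees. In the applications a constant fraction of the population is trained and the groups interact. Neighborhoods then overlap, and no formula for the optimal coverage is available.

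**Proposed Approach and Contributions.** We compare the fair and unconstrained optima without computing either one. A person needs only one monitor. As a result, the probability that a good monitor set exists is concave in that person's connection intensities. This lets us place both optima between a fully mixed model and a fully segregated one. Our contributions are as follows.

*(i)* For directed SBMs with finitely many groups of linear size and $J=o(N)$, we bound the price of group fairness (PoF) at every growing budget, for degrees ranging from constant to $o(N)$ (Theorem 1). The underlying guarantee is tight (Proposition 1).

*(ii)* At constant degree and linear budget, we extend the bound to any number of groups of superlogarithmic size, provided $J$ is negligible relative to each group (Theorem 3).

*(iii)* In the setting of (i) with $I=o(N)$, we reduce the problem to an explicit finite-dimensional program, at every failure rate and also for undirected graphs (Theorem 4). This reveals a discontinuous transition (Theorem 2), and shows that Proposition 2 of [1] does not hold as stated.

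*(iv)* For directed SBMs with positive arc probabilities of order $1/N$, we prove that the max-min problem has a limit when $I$ and $J$ are both linear and $J/N$ is small enough (Theorem 5).

**Related Work.** Three lines of research are relevant.

*Algorithmic Fairness.* Bertsimas et al. [2] bound the price of fairness for convex utility sets. For network interventions, the worst-case price is unbounded under several fairness notions [1, 3, 4, 5]. The price has been studied numerically on block models, including one fitted to a town exposed to landslides [6]. Stoica et al. [7] analyze degree-based seeding in biased preferential attachment networks. To our knowledge, [1] is the only earlier analysis of the optimal fair robust cover of a random network. Our proof of Theorem 1 uses its idea of reserving $J$ monitors in each community.

*Random Graphs.* The interpolation method is due to Guerra and Toninelli [8] and was developed for sparse models in [9, 10]. Our proof of Theorem 5 adapts Salez's version for prescribed degrees [11]. Related one-at-a-time comparisons appear in [12, 13]. These works treat a single level of optimization. We need simultaneous guarantees for many groups, and an adversary who moves second.

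*Robust Optimization.* We dualize the failure budget as Bertsimas and Sim do [14]. For coverage this relaxation has a gap in general. We show that the gap is negligible in the regime of Theorem 5.

## 2 Fair and Robust Graph Covering in Block Models

The node set $\mathcal N$ is partitioned into groups $\mathcal N_1,\dots,\mathcal N_C$ of sizes $n_c=\pi_cN$. In the *directed SBM*, each ordered pair $(u,v)\in\mathcal N_a\times\mathcal N_c$ is an arc independently with probability $p_{ac}$. Loops are allowed. As in [1], an arc $(u,v)$ means that $u$ can cover $v$. In the *undirected SBM*, $p$ is symmetric and each edge gives both arcs. Models are directed unless stated otherwise.

Let $F_c(T)$ count the nodes of $\mathcal N_c$ with an in-neighbor in $T$. Put $F_0=\sum_{c\ge1}F_c$ and $n_0=N$. The worst-case covered fractions for a monitor set $S$ are
$$R_c(S)=\min_{Z\subseteq S,\ |Z|\le J}\frac{F_c(S\setminus Z)}{n_c},\qquad c=0,1,\dots,C.$$
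They are nondecreasing in $S$ and in the arc set. With all maxima over $|S|\le I$, define
$$\mathrm{OPT}=\max_S R_0(S),\qquad W^*=\max_S\min_{c\ge1}R_c(S),$$
$$\mathrm{OPT}^{\rm fair}(W)=\max_S\{R_0(S):R_c(S)\ge W\ \ \forall c\ge1\}.$$
The *attainable region* $\mathcal R$ consists of all $r\in[0,1]^{C+1}$ such that $r\le R(S)$ for some $|S|\le I$. Finally, let
$$d^-=\min_c\sum_an_ap_{ac},\qquad d^+=\max_a\sum_cn_cp_{ac},\qquad \rho=d^-/d^+.$$
The average degree lies between $d^-$ and $d^+$, so $\rho\le1$. We call the model *degree-balanced* if $\rho=1$.

Parameters may depend on $N$, and $0\le J<I\le N$. "W.h.p." means with probability tending to one as $N\to\infty$. Complete proofs are in the appendices.

## 3 Price of Group Fairness

**Definition 1** ([1]). For $W\le W^*$, let $\mathrm{PoF}(W)=1-\mathrm{OPT}^{\rm fair}(W)/\mathrm{OPT}$, with value $0$ if $\mathrm{OPT}=0$. The price of maximin fairness is $\mathrm{PoF}=\mathrm{PoF}(W^*)$.

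Since $R_0\ge\sum_c\pi_cR_c$, we have $\mathrm{OPT}^{\rm fair}(W^*)\ge W^*$. A lower bound on $W^*/\mathrm{OPT}$ therefore bounds the price at every feasible $W$.

**Assumption 1.** The number $C$ is fixed, all $\pi_c$ and $d^+$ are bounded away from zero, $d^+=o(N)$, and $I\to\infty$.

**General Bound.** Our main result places no condition on the ties between groups.

**Theorem 1.** *Consider a directed SBM satisfying Assumption 1, with $J=o(N)$. For every $\varepsilon>0$, w.h.p.*
$$W^*\ge\Big(\rho\,\frac{I-CJ}{I-J}-\varepsilon\Big)\mathrm{OPT},\qquad\text{and hence}\qquad \mathrm{PoF}\le1-\rho\,\frac{I-CJ}{I-J}+\varepsilon.$$
*If $I=o(N)$, the same holds for the undirected SBM.*

*Proof Sketch.* At linear budget and bounded degree, we compare both optima with one homogeneous model (Theorem 3). Otherwise we reserve $J$ monitors per group, divide the rest proportionally, and evaluate this allocation using Theorem 4. ∎

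Under these hypotheses, a nonvanishing price requires unequal degrees or a nonvanishing failure rate. Homophily and minority status alone do not produce one. Both factors in the bound are needed.

**Proposition 1.** *Let $C\ge2$, $\rho\in(0,1]$, $\gamma\in[0,1/C)$ and $\varepsilon>0$. There is a sequence of instances satisfying the hypotheses of Theorem 1, with degree ratio $\rho$ and $J/I\to\gamma$, for which w.h.p.*
$$\frac{W^*}{\mathrm{OPT}}\le\rho\,\frac{1-C\gamma}{1-\gamma}+\varepsilon,\qquad \mathrm{PoF}\ge1-\rho\,\frac{1-(C-1)\gamma}{1-\gamma}-\varepsilon.$$
*If $\rho=1$, there is also such a sequence with $\mathrm{PoF}\ge(C-1)\gamma/(1-\gamma)-\varepsilon$ w.h.p.*

Thus the first inequality of Theorem 1 is tight for all these parameters. The second is tight when $\rho=1$ or $\gamma=0$.

**A Discontinuous Transition.** Failures can make fairness expensive even for two statistically identical groups.

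**Theorem 2.** *Fix $d,b>0$. Consider a directed or undirected SBM with two groups of size $n$, with $p_{11}=p_{22}=d/n$ and $p_{12}=p_{21}=1/(n\log^bn)$. Let $I=\lfloor\log N\rfloor$ and $J/I\to\gamma\in[0,1)$, and put $\gamma^*=b/(2b+2)$. Then, in probability,*
$$\mathrm{PoF}\longrightarrow\begin{cases}0&\text{if }\gamma<\gamma^*,\\ b/(b+2)&\text{if }\gamma>\gamma^*.\end{cases}$$
*The quantity $1-\mathbb E[\mathrm{OPT}^{\rm fair}(W^*)]/\mathbb E[\mathrm{OPT}]$ has the same limits.*

*Proof Sketch.* Below $\gamma^*$, a fair solution takes high-degree nodes from each group. Above $\gamma^*$, it switches to nodes of lower degree whose neighbors are split evenly between the groups. A weighted inequality rules out all other choices. ∎

For $b=2$ the price jumps from $0$ to $1/2$ at $\gamma=1/3$. This model satisfies the assumptions of [1, Proposition 2], whose formula gives $0$ for equal groups. The two disagree already for $1/3<\gamma<1/2$, where $I>CJ$. The cause is the normal approximation in [1, Lemma 6]. Although the mean number of cross-group neighbors tends to zero, its maximum has order $\log N/\log\log N$.

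## 4 Asymptotic Solution

**Comparison Principle.** Each node plays two roles, as a *candidate* monitor and as a *client* to be covered. More generally, take finite sets of candidates and clients, and give each client $v$ a set $B_v$ of candidates. Let $\mathrm{cov}(S)=\{v:B_v\cap S\ne\emptyset\}$. Consider any quantity
$$\mathrm{Val}=\max_{S\in\mathcal S}\Phi(S,\mathrm{cov}(S)),$$
where the family $\mathcal S$ is fixed and $\Phi$ is nondecreasing in its second argument. For an intensity vector $x\ge0$, let $\mathrm{Po}(x)$ be the law of the set containing each candidate $u$ independently with probability $1-e^{-x_u}$.

**Lemma 1.** *(a) Fix $t$ and all neighborhoods except $B_v$. Either $\mathrm{Val}\ge t$ for every $B_v$, or there is a set $A$ such that $\mathrm{Val}\ge t$ exactly when $B_v\cap A\ne\emptyset$.*

*(b) Suppose the neighborhoods are independent and $B_v$ has the mixture law $\sum_i\theta_i\mathrm{Po}(x^i)$. Replacing this law by $\mathrm{Po}(x)$, with $x\ge\sum_i\theta_ix^i$, stochastically increases $\mathrm{Val}$.*

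**Linear Budgets.** The *homogeneous model* has $n$ candidates and $n$ independent clients, with all intensities equal to $d/n$. Let $f_n(\alpha,d)$ be the expected maximum fraction of clients covered by at most $\alpha n$ candidates.

**Lemma 2.** *For $\alpha\in(0,1]$ and $d>0$ there is $\varphi(\alpha,d)\ge1-e^{-\alpha d}$ such that $f_n(\alpha_n,d_n)\to\varphi(\alpha,d)$ whenever $\alpha_n\to\alpha$ and $d_n\to d$.*

The next theorem allows $C$ to grow, as it does when groups are intersections of several attributes.

**Theorem 3.** *Consider a directed SBM with $I/N\to\alpha\in(0,1]$ and $d^+\to d\in(0,\infty)$. Let $m=\min_cn_c$, and suppose that $m/\log N\to\infty$ and $J=o(m)$. For every $\varepsilon>0$, w.h.p.*
$$\rho\,\varphi(\alpha,d)-\varepsilon\le W^*\le\mathrm{OPT}\le\varphi(\alpha,d)+\varepsilon.$$

*Proof Sketch.* Averaging the intensities of all clients gives the upper bound. For the lower bound, let each client draw all its neighbors from one randomly chosen group. The resulting problems can be solved separately without reading client labels, which makes the solution fair. Lemma 1 transfers its existence to the SBM. ∎

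So all degree-balanced models with the same $\alpha$ and $d$ have the same limiting optimum, and every group can receive that rate simultaneously. A logarithmic size condition is necessary. If $p_{ac}\equiv d/N$ and all groups have size at most $(\log N)/(2d)$, then w.h.p. some group has no incoming arc, so $W^*=0$.

**Sublinear Budgets.** Suppose $I=o(N)$. Let $L=\log(N/I)$, $\mu_{ac}=n_cp_{ac}$, and
$$h(v;\mu)=\sup_{t\ge0}\{tv-\mu(e^t-1)\}.$$
This equals $0$ for $v\le\mu$ and $v\log(v/\mu)-v+\mu$ otherwise. The degree profiles available in group $a$ are described by
$$\mathcal K_a=\Big\{v\in\mathbb R_+^C:\ \sum_ch(v_c;\mu_{ac})\le L\Big\}.$$
Define $\Delta>d^+$ by $h(\Delta;d^+)=L$. The scale of the attainable coverage is $M=\min\{1,I\Delta/N\}$.

A *plan* consists of reals $s_a\ge0$ with $\sum_as_a\le I$, and profiles $v^a\in\mathcal K_a$. For $0\le z\le s$ with $\sum_az_a\le J$, put
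$$g_c(z)=1-\exp\Big(-\frac1{n_c}\sum_a(s_a-z_a)v^a_c\Big),\qquad g_0(z)=\sum_{c\ge1}\pi_cg_c(z).$$
The *value* of the plan is the vector with entries $r_c=\min_zg_c(z)$, for $0\le c\le C$. Let $\mathcal P$ be the set of nonnegative vectors dominated by the value of some plan.

**Theorem 4.** *Consider a directed or undirected SBM satisfying Assumption 1, with $I=o(N)$. The Hausdorff distance between $\mathcal R$ and $\mathcal P$, divided by $M$, tends to zero in probability.*

*Proof Sketch.* If $d^+/L\to\infty$, coverage concentrates uniformly over all monitor sets. If $d^+=O(L)$, the average profile of any large monitor set in group $a$ lies almost in $\mathcal K_a$. Conversely, each profile in $\mathcal K_a$ is nearly attained by $I$ nodes with almost disjoint neighborhoods. ∎

**Linearly Many Failures.** Lemma 1 does not apply directly to $R_c$, because a client can benefit from a second monitor. At small failure rates, this effect can be confined to a subcritical part of the graph.

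**Theorem 5.** *Consider a directed SBM with fixed $C$, group proportions converging to positive limits, and $p_{ac}=D_{ac}/N$ for fixed $D_{ac}>0$. Let $I/N\to\alpha\in(0,1]$. There is $\beta_0>0$, depending on these data, such that the following holds when $J/N\to\beta\in(0,\beta_0)$. The region $\mathcal R$ converges in probability, in Hausdorff distance, to a deterministic compact set. In particular $\mathrm{OPT}$ and $W^*$ converge, and $\mathrm{PoF}(W)$ converges for all but countably many $W<\lim W^*$.*

*Proof Sketch.* The planner can ensure at no loss that the worst failures involve only high-degree nodes. The adversary's problem then splits into small components and can be dualized. We interpolate over the clients outside these components. ∎

**Conclusion.** Under the hypotheses of Theorem 1, the price of fairness is controlled by the degree ratio, the failure rate and the number of groups. The results are asymptotic. At linear budgets they establish the existence of good fair solutions, without an efficient algorithm for finding them. At constant degree and linear budget, our arguments do not cover undirected graphs or large linear numbers of failures.

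## A Supplemental Material: Proofs of Statements in Section 3

Sections A.2–A.4 use Theorems 3 and 4. Their proofs, in Appendix B, use only Section A.1 from this appendix.

### A.1 Supporting Results

By its definition, $h$ is convex and nondecreasing in $v$, nonincreasing in $\mu$, and positively homogeneous in $(v,\mu)$. Also $h(0;\mu)=0$. Write $\mu_a=(\mu_{ac})_c$.

**Lemma 3.** *Suppose Assumption 1 holds and $I=o(N)$, and fix $\varepsilon\in(0,1]$.*

*(a) $\Delta\to\infty$, $\ \Delta\le2d^++L$, and $(\Delta/d^+)\mu_a\in\mathcal K_a$.*

*(b) Every $v\in\mathcal K_a$ satisfies $\sum_cv_c\le\Delta$ and $v_c\le(1+\varepsilon)\mu_{ac}+L/\varepsilon$.*

*(c) For a fixed $U\subseteq\mathcal N_a$ of size $k\ge1$, let $X_c(U)$ count the arcs from $U$ to $\mathcal N_c\setminus U$. In both the directed and the undirected model,*
$$\mathbb P\big(X(U)\notin(1+\varepsilon)k\,\mathcal K_a\big)\le O_\varepsilon(1)\,e^{-(1+\varepsilon/2)kL}.$$

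*Proof.* (a) We have $L\to\infty$ and $d^+$ is bounded below, so $\Delta\to\infty$. Taking $t=1$ in the definition of $h$ gives the upper bound. By homogeneity,
$$\sum_ch(\Delta\mu_{ac}/d^+;\mu_{ac})=L\sum_c\mu_{ac}/d^+\le L.$$

(b) Using the same $t$ in all terms gives $h(\sum_cv_c;d^+)\le L$, which is the first bound. For the second, take $t=\varepsilon$ and use $e^\varepsilon-1\le\varepsilon+\varepsilon^2$.

(c) The $X_c(U)$ are independent binomials with means at most $k\mu_{ac}$. By Chernoff's bound, $k\,h(X_c(U)/k;\mu_{ac})$ is stochastically dominated by a standard exponential variable. Hence the sum over $c$ exceeds $(1+\varepsilon)kL$ with at most the stated probability. When it does not, convexity gives $X(U)/((1+\varepsilon)k)\in\mathcal K_a$. ∎

### A.2 The General Bound

*Proof of Theorem 1.* The claim is trivial if $C=1$ or $I\le CJ$. We may therefore assume $J<I/C\le I/2$. Put $\kappa=\rho(I-CJ)/(I-J)\in[0,1]$. By passing to subsequences, it suffices to treat three cases.

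*Case 1: $I=o(N)$.* Let $x=(I-J)\Delta/N$ and $y=1-e^{-x}$, so that $y\ge M/4$. For any plan, the adversary can arrange $\sum_a(s_a-z_a)\le I-J$. Jensen's inequality and Lemma 3(b) then give $r_0\le y$.

Now take $s_a=J+\pi_a(I-CJ)$ and $v^a=(\Delta/d^+)\mu_a$. For every feasible $z$ and every $c\ge1$,
$$\frac1{n_c}\sum_a(s_a-z_a)v_c^a\ \ge\ (I-CJ)\frac{\Delta}{d^+}\sum_a\pi_ap_{ac}\ \ge\ \kappa x.$$
By Theorem 4, with errors understood in probability,
$$W^*\ge1-e^{-\kappa x}-o(M)\ge(\kappa-o(1))\,y,\qquad\mathrm{OPT}\le(1+o(1))\,y.\tag{1}$$
This proves the claim for both directed and undirected models.

*Case 2: $I/N\to\alpha>0$ and $d^+\to d<\infty$.* Here $\kappa=\rho+o(1)$, and Theorem 3 applies.

*Case 3: $I/N\to\alpha>0$ and $d^+\to\infty$.* We may assume $\rho\ge\varepsilon$, so $d^-\to\infty$. Use only $I'=2CJ+\lceil N/\sqrt{d^-}\rceil=o(N)$ monitors. For this budget $\kappa x\ge\sqrt{d^-}$, so the first inequality in (1) gives $W^*\to1$. ∎

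### A.3 Tightness

*Proof of Proposition 1.* Fix a small $\eta>0$. Let $I=\lfloor\sqrt N\rfloor$ and $J=\lfloor\gamma I\rfloor$. Use no arcs between groups, and give group $c$ expected degree $\delta_c\eta N/I$, where $\delta_1=1$ and $\delta_c=\rho$ for $c>1$.

Since $L=o(d^+)$, Lemma 3(b) lets us take $v^a=\mu_a$ in Theorem 4. An allocation $s=I\sigma$ then has limiting group values
$$r_c=1-\exp\big(-\eta\delta_c(\sigma_c-\gamma)^+/\pi_c\big).$$
The unique maximin allocation is
$$\sigma_c=\gamma+\frac{w\pi_c}{\delta_c},\qquad w=\frac{1-C\gamma}{\sum_a\pi_a/\delta_a},$$
and $W^*\to1-e^{-\eta w}$. By compactness, asymptotically maximin allocations converge to this one. Its value $r_0$ therefore bounds $\mathrm{OPT}^{\rm fair}(W^*)$ from above, up to $o(1)$.

Take limiting proportions $\pi_1=\sqrt\eta$ and $\pi_c=\eta^2$ for $1<c<C$, with the rest in group $C$. As $\eta\to0$, we have $w\to\rho(1-C\gamma)$ and $\sigma_C\to1-(C-1)\gamma$. Placing all failures in group 1 gives
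$$r_0\le\eta^{3/2}w+(C-2)\eta^2+\eta\rho\sigma_C.$$
Placing all monitors in group 1 shows that the limiting $\mathrm{OPT}$ is at least
$$\sqrt\eta\,\big(1-e^{-\sqrt\eta(1-\gamma)}\big)\sim\eta(1-\gamma).$$
The first two claims follow for small $\eta$.

For $\rho=1$, take instead $\pi_c=\eta^2$ for all $c<C$. Placing all failures in group $C$ gives $r_0\le(C-1)\eta^2+\eta(1-C\gamma)$. Placing all monitors there gives a limiting $\mathrm{OPT}$ of at least $\pi_C(1-e^{-\eta(1-\gamma)})$. Let $\eta\to0$. ∎

### A.4 The Transition

*Proof of Theorem 2.* Put $k=b+1$, so that $\gamma^*=(k-1)/(2k)$. We have $L\sim\log N$ and $\Delta\sim\log N/\log\log N$. Uniformly for bounded $x\ge0$,
$$h(x\Delta;d)/L\to x,\qquad h(x\Delta;\log^{-b}n)/L\to kx.$$
Hence $\mathcal K_1/\Delta$ and $\mathcal K_2/\Delta$ converge to the triangles
$$T_1=\{v\ge0:v_1+kv_2\le1\},\qquad T_2=\{v\ge0:kv_1+v_2\le1\}.$$

*Step 1: reduction to degree vectors.* Apply Lemma 3(c) to singletons and take a union bound. W.h.p. every node's vector of out-degrees into the two groups, divided by $\Delta$, is within $o(1)$ of $T_1\cup T_2$.

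For fixed $\varepsilon>0$, w.h.p. no set of $j\le\log^3N$ nodes spans more than $(1+\varepsilon)j$ arcs (edges, in the undirected case). Indeed, the expected number of such sets is at most $\sum_jN^j(j^2\max p)^{(1+\varepsilon)j}=o(1)$. Apply this to a set $T$ with $|T|\le I$, and to $T$ together with its out-neighbors. It follows that the out-degrees in $T$ sum to at most $(1+\varepsilon)F_0(T)+O(I)$. Thus, uniformly in $T$, each $F_c(T)$ is the sum of the degrees from $T$ into $\mathcal N_c$, up to $o(I\Delta)$.

For a bounded random variable $X\ge0$, let
$$w(X)=\max_{\lambda\ge0}\{\mathbb E\min(X,\lambda)-\gamma\lambda\}.$$
This is the integral of its quantile function over $[0,1-\gamma]$. It is continuous under weak convergence of uniformly bounded variables. By monotonicity we may assume $|S|=I$. Let $V=(V_1,V_2)$ be the degree vector of a uniform member of $S$, divided by $\Delta$. Then
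$$\frac{nR_c(S)}{I\Delta}=w(V_c)+o(1)\quad(c=1,2),\qquad\frac{NR_0(S)}{I\Delta}=w(V_1+V_2)+o(1).$$

By Theorem 4 the following three laws of $V$ are asymptotically attainable, in the sense that their values are.

- The constant $(1,0)$ has total value $1-\gamma$, which is the largest possible.
- The even mixture of $(1,0)$ and $(0,1)$ gives each group at least $1/2-\gamma$.
- The constant $(1,1)/(k+1)$ gives each group $(1-\gamma)/(k+1)$.

Consequently any weak limit $V$ arising from optimal maximin solutions is supported on $T_1\cup T_2$ and satisfies
$$\min\{w(V_1),w(V_2)\}\ \ge\ \bar w:=\max\Big\{\frac12-\gamma,\ \frac{1-\gamma}{k+1}\Big\}.\tag{2}$$

*Step 2: the laws satisfying (2).* Let $\lambda_c\le1$ attain the maximum in $w(V_c)$. Since $w(V_c)\le(1-\gamma)\lambda_c$, we have $\lambda_c\ge1/(k+1)$. By symmetry assume $\lambda_1\ge\lambda_2$, and put $U_c=\min(V_c,\lambda_c)$. For $\theta\in[1/k,1]$,
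$$k(\theta U_1+U_2)\le\begin{cases}A_1:=1+(k\theta-1)\lambda_1&\text{if }V\in T_1,\\ A_2:=\theta+(k-\theta)\lambda_2&\text{if }V\in T_2.\end{cases}$$
Define $A$ by $2A=\theta(1+(k-1)\lambda_1)+1+(k-1)\lambda_2$. Then
$$A_1+A_2-2A=-(1-\theta)(\lambda_1-\lambda_2)\le0.$$
At $\theta=1$ we have $A_1\ge A$. At $\theta=1/k$ we have $A_1=1\le A$, because $\lambda_c\ge1/(k+1)$. So some $\theta$ gives $A_1=A$, and then $A_2\le A$. Taking expectations,
$$\theta w(V_1)+w(V_2)\le\theta\ell(\lambda_1)+\ell(\lambda_2),\qquad\text{where }\ \ell(\lambda)=\frac1{2k}+(\gamma^*-\gamma)\lambda.$$
Now $\ell(1)=1/2-\gamma$ and $\ell(1/(k+1))=(1-\gamma)/(k+1)$. Thus the maximum of $\ell$ on $[1/(k+1),1]$ is $\bar w$, and (2) forces both $\lambda_c$ to attain it.

If $\gamma<\gamma^*$, then $\lambda_1=\lambda_2=1$, and (2) gives $\mathbb E(V_1+V_2)\ge1$. Hence $V_1+V_2=1$ almost surely, and the limiting price is zero.

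If $\gamma>\gamma^*$, then $\lambda_c=1/(k+1)$, and (2) gives $V_1,V_2\ge1/(k+1)$ almost surely. The only such point of $T_1\cup T_2$ is $(1,1)/(k+1)$. The limiting price is $1-2/(k+1)=b/(b+2)$.

*Step 3: expectations.* For $x\ge1$, the maximum out-degree exceeds $x\Delta$ with probability at most $Ne^{-h(x\Delta;d^+)}\le Ne^{-xL}$. So $N\,\mathrm{OPT}/(I\Delta)$ is uniformly integrable, and both normalized optima converge in expectation. ∎

## B Supplemental Material: Proofs of Statements in Section 4

### B.1 The Comparison Principle

*Proof of Lemma 1.* (a) The set $Y(S)=\mathrm{cov}(S)\setminus\{v\}$ does not depend on $B_v$. If $\Phi(S,Y(S))\ge t$ for some $S\in\mathcal S$, the first alternative holds. Otherwise let $A$ be the union of all $S\in\mathcal S$ with $\Phi(S,Y(S)\cup\{v\})\ge t$. Then $\mathrm{Val}\ge t$ exactly when $B_v$ meets one of these sets, that is, when it meets $A$.

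(b) Condition on the other neighborhoods, and write $x(A)=\sum_{u\in A}x_u$. The probability of missing $A$ changes from $\sum_i\theta_ie^{-x^i(A)}$ to $e^{-x(A)}$. By convexity it does not increase. ∎

*Proof of Lemma 2.* Fix $k$ and form $\lfloor n/k\rfloor$ disjoint blocks of $k$ candidates. Let each client choose at most one block, each with probability $k/n$, and use intensity $d/k$ on that block. Its average intensities are at most $d/n$. A block receives $\mathrm{Bin}(n,k/n)$ clients, which differs from $k$ by at most $\sqrt k$ in expectation. Optimizing each block separately and applying Lemma 1(b) to every client gives
$$nf_n(\alpha,d)\ge\lfloor n/k\rfloor\big(kf_k(\alpha,d)-\sqrt k\big).$$
Hence $\liminf_nf_n\ge\limsup_kf_k$, and the limit exists. Using a fixed monitor set gives the lower bound on $\varphi$.

Raising $d$ by $\delta$ adds at most $\delta n$ arcs in expectation, so $f_n$ is 1-Lipschitz in $d$. Lowering an integer budget from $j$ to $i$ retains at least the fraction $i/j$ of the optimum, as a random subset of an optimal set shows. These two facts give the statement for $\alpha_n$ and $d_n$. ∎

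### B.2 Linear Budgets

*Proof of Theorem 3.* Write $p_{ac}=1-e^{-q_{ac}}$ and $\varphi=\varphi(\alpha,d)$. Since $p_{ac}\le d^+/m\to0$, we have $q_{ac}=(1+o(1))p_{ac}$ uniformly. Put
$$\bar d=\max_a\sum_cn_cq_{ac},\qquad\underline d=\min_c\sum_an_aq_{ac}.$$
Then $\underline d\le\bar d\to d$ and $\underline d/\bar d=\rho+o(1)$. The clients' neighborhoods are independent, and a client in group $c$ has intensity $q_{ac}$ on $\mathcal N_a$.

*Upper bound.* It suffices to take $J=0$. Keep the candidates fixed, and let each of the $N$ clients draw its group independently from $\pi$. In expectation the group counts change by at most $\sum_c\sqrt{n_c}\le N/\sqrt m$ in total. So the expected maximum coverage changes by $o(N)$.

Each neighborhood is now a mixture whose average intensity on $\mathcal N_a$ is $\sum_c\pi_cq_{ac}\le\bar d/N$. Lemmas 1 and 2 give
$$\mathbb E\,\mathrm{OPT}\le f_N(I/N,\bar d)+o(1)=\varphi+o(1).$$
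Changing one neighborhood changes $\mathrm{OPT}$ by at most $1/N$. The bounded differences inequality completes this part.

*Lower bound without failures.* Deleting arcs cannot increase $W^*$. We may thus scale down the columns of $q$ so that $\sum_an_aq_{ac}=\underline d$ for every $c$, keeping the number $\bar d$ as it is. Fix a small $\delta>0$. We may assume $\rho>\delta$.

Define a *segregated model* as follows. A client of group $c$ chooses block $a$ with probability $n_aq_{ac}/\bar d$, and then has intensity $\bar d/n_a$ on $\mathcal N_a$ and zero elsewhere. With the remaining probability $1-\underline d/\bar d$ it has no neighbors. Its average intensities are exactly $q_{ac}$.

The expected number of clients choosing block $a$ is $n_a\sum_cn_cq_{ac}/\bar d\le n_a$. By Chernoff's bound and $m/\log N\to\infty$, w.h.p. every block $a$ is chosen by at most $(1+\delta)n_a$ clients, and at least $(\rho-\delta)n_c$ clients of every group $c$ choose a block. Condition on such choices. Add independent dummy clients, with the same neighborhood law, until block $a$ has $\lfloor(1+\delta)n_a\rfloor$ clients.

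Choose $S_a\subseteq\mathcal N_a$ with $|S_a|\le\pi_aI$ to cover as many clients of block $a$ as possible. Break ties by a fixed order on subsets. By Lemma 2, bounded differences and a union bound, w.h.p. every $S_a$ covers at least $(\varphi-\delta)n_a$ of them.

Within a block the neighborhoods are i.i.d., and $S_a$ is a symmetric function of them. Given their sizes, the covered sets of the blocks are therefore independent and uniformly distributed. So the number of covered clients of group $c$ is a sum of independent hypergeometric variables, with at most $n_c$ draws in total. Its mean is at least
$$n_c\,\frac{(\rho-\delta)(\varphi-\delta)}{1+\delta}.$$
By Hoeffding's inequality it falls $\delta n_c$ below its mean with probability at most $e^{-2\delta^2n_c}$. Hence w.h.p. the set $\bigcup_aS_a$, which has size at most $I$, covers a fraction at least $\rho\varphi-O(\delta)$ of every group.

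Apply Lemma 1(b) to each client, with $\Phi(S,Y)=\min_c|Y\cap\mathcal N_c|/n_c$. It shows that such a set exists w.h.p. in the SBM as well.

*Failures.* Fix $c$. Let $X_u$ be the number of arcs from $u$ into $\mathcal N_c$, and let $\nu_u$ be its mean. These are independent binomials, with $\nu_u\le\bar d$ and $\sum_u\nu_u\le n_c\bar d$. Using $\mathbb P(X_u=j)\le\nu_u^j/j!$,
$$\mathbb E\,e^{(X_u-K)^+}\le1+\nu_u\eta_K,\qquad\text{where }\ \eta_K=\sum_{j>K}\frac{e^j\bar d^{\,j-1}}{j!}.$$
Choose a constant $K$ with $\bar d\eta_K\le\delta/2$. By Markov's inequality, $\sum_u(X_u-K)^+\le\delta n_c$ except with probability $e^{-\delta n_c/2}$. So w.h.p., for all $c$ simultaneously, any $J$ nodes cover at most $JK+\delta n_c\le2\delta n_c$ members of group $c$. Thus $W^*\ge\rho\varphi-O(\delta)$. ∎

### B.3 Sublinear Budgets

*Proof of Theorem 4.* Note that $L\to\infty$ and $IL=o(N)$. By passing to subsequences we may assume that either $d^+/L\to\infty$ or $d^+=O(L)$. Fix $\varepsilon\in(0,1/2)$.

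**Case 1: $d^+/L\to\infty$.** Here $IL=o(NM)$ and $d^+/N=o(M)$. Fix $T$ with $|T|\le I$, and let $t_a=|T\cap\mathcal N_a|$. The number of covered nodes in $\mathcal N_c\setminus T$ is binomial with mean at most $NM$. It deviates from its mean by $\varepsilon NM$ with probability at most $2e^{-\varepsilon^2NM/3}$. There are at most $e^{I(L+1)}$ sets $T$. Since $\max p\to0$ and $I=o(NM)$, we obtain, uniformly in $T$ and in probability,
$$F_c(T)/n_c=1-\exp\Big(-\sum_at_ap_{ac}\Big)+o(M).$$
Rounding $s$ and $z$ down to integers changes the exponents by $O(d^+/N)$. So $\mathcal R$ is within $o(M)$ of the region generated by the plans with $v^a=\mu_a$.

By Lemma 3(b), using other profiles raises $g_c$ to at most
$$(1+\varepsilon)g_c+\frac{IL}{\varepsilon n_c}=g_c+O(\varepsilon M)+o(M).$$
As $\varepsilon$ is arbitrary, this case follows.

**Case 2: $d^+=O(L)$.** Now $\Delta=O(L)$ and $M=I\Delta/N\to0$. Uniformly over plans,
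$$g_c(z)=\frac1{n_c}\sum_a(s_a-z_a)v^a_c+O(M^2).\tag{3}$$

*Every monitor set is nearly dominated by a plan.* For $\varepsilon I\le k\le2I$, there are at most $e^{k(L+O_\varepsilon(1))}$ sets of size $k$. By Lemma 3(c), w.h.p. $X(U)\in(1+\varepsilon)|U|\,\mathcal K_a$ for every $a$ and every $U\subseteq\mathcal N_a$ with size in this range.

Given $S$, put $s_a=|S\cap\mathcal N_a|$. Extend $S\cap\mathcal N_a$ to a set $U_a\subseteq\mathcal N_a$ of size $k_a=s_a+\lceil\varepsilon I\rceil$, and let $v^a=X(U_a)/((1+\varepsilon)k_a)$. This defines a plan. For any feasible $z$, let $\lfloor z_a\rfloor$ uniformly chosen members of $S\cap\mathcal N_a$ fail. Each member survives with probability at most $1-\lfloor z_a\rfloor/k_a$. The expected coverage of group $c$ is then at most
$$\sum_ak_a+\sum_a\Big(1-\frac{\lfloor z_a\rfloor}{k_a}\Big)X_c(U_a)=\sum_a(s_a-z_a)v_c^a+O(\varepsilon I\Delta),$$
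where we used $I,\Delta\to\infty$. Summing over $c$ gives the corresponding bound for total coverage. A minimum is at most an expectation, so (3) gives $R_c(S)\le r_c+O(\varepsilon M)$ for all $0\le c\le C$.

*Every plan is nearly attained.* Round the profiles down to multiples of $\varepsilon\Delta$. They stay in $\mathcal K_a$, the loss is $O(\varepsilon M)$, and only $O_\varepsilon(1)$ tuples $(v^a)_a$ remain. It suffices to treat one tuple.

Reserve a pool of $\lfloor\varepsilon n_a\rfloor$ nodes in each group $a$, and count only arcs from pool nodes to nodes outside all pools. These arcs are independent in both models. Let $\tau_c\in[1-\varepsilon,1]$ be the fraction of $\mathcal N_c$ outside its pool. A pool node in group $a$ has a binomial degree into group $c$, with mean $\mu'=\tau_c\mu_{ac}$. Set
$$j_{ac}=\lfloor(1-\varepsilon)\tau_cv^a_c\rfloor\ \ge\ v_c^a-2\varepsilon\Delta-1.$$
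If $j_{ac}\le\mu'$, the degree is at least $j_{ac}$ with probability at least $1/2$. Otherwise, since $j_{ac}$ and $\mu'$ are $O(\log N)$, the degree equals $j_{ac}$ with probability
$$(1+o(1))\frac{e^{-\mu'}(\mu')^{j_{ac}}}{j_{ac}!}\ \ge\ \frac{e^{-h(j_{ac};\mu')}}{O(\sqrt L)}.$$
By homogeneity and convexity, $h(j_{ac};\mu')\le(1-\varepsilon)h(v^a_c;\mu_{ac})$. So a pool node meets all $C$ thresholds with probability $\Omega(e^{-(1-\varepsilon)L}L^{-C/2})$. The expected number of such nodes in a pool is $\Omega(\varepsilon Ie^{\varepsilon L}L^{-C/2})$, so w.h.p. each pool contains at least $I$ of them.

Select $I$ such nodes in each pool, using only the degrees. For each selected node in group $a$, retain $j_{ac}$ uniformly chosen neighbors in group $c$. The retained sets are independent and uniform. The expected sum of the sizes of their pairwise intersections is $O((I\Delta)^2/N)=o(I\Delta)$. By Markov's and Bonferroni's inequalities, w.h.p. every set $T$ of selected nodes, with $t_a$ of them in group $a$, satisfies
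$$F_c(T)\ge\sum_at_aj_{ac}-o(I\Delta).$$
Let $S$ contain $\lfloor s_a\rfloor$ selected nodes from each group $a$. By (3), $R_c(S)\ge r_c-O(\varepsilon M)$ for all $0\le c\le C$. ∎

### B.4 Linearly Many Failures

*Proof of Theorem 5.* View the graph as bipartite, between candidates and clients. Replace each potential arc by a Poisson number of parallel arcs with the same mean. The two graphs can be coupled to differ in $O(1)$ arcs in expectation, so it suffices to treat the multigraph. It converges locally in probability to the corresponding multitype Poisson branching process [15, Chapter 3], and its degrees are uniformly integrable.

Let $\Lambda=\max_{a,c}D_{ac}$. W.h.p. every set of at least $\min(I,\alpha N)$ candidates has average degree at most $2\Lambda/\alpha$.

**Step 1: a subcritical skeleton.** Call a candidate a *hub* if its degree is at least $K$. Call a client *marked* if it is adjacent to a hub. The *skeleton* consists of all candidates, all marked clients, and the arcs between them. For each arc from a candidate to an unmarked client of group $c$, attach to the candidate a *stub* of color $c$. Hubs have no stubs.

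In the branching process, the expected number of paths $u_0,v_1,u_1,\dots,v_{2j},u_{2j}$ from a root candidate is at most $\Lambda^{4j}$. Condition on such a path and its types. The client $v_i$ can be marked only if one of its neighbors has at least $K-2$ children off the path. This event has probability at most
$$q=(2+\Lambda)\,\mathbb P(\mathrm{Poisson}(\Lambda)\ge K-2),$$
and the events for odd $i$ are independent. So the expected number of such paths in the skeleton is at most $(\Lambda^4q)^j$. Fix $K$ with $\Lambda^4q<1$. Then all skeleton components of the branching process are almost surely finite.

By local convergence, the number of skeleton components of each finite type, divided by $N$, converges in probability. Types record groups, hubs and stubs. The same holds for the number of unmarked clients of each group and degree. For any $\varepsilon>0$, finitely many types w.h.p. account for all but $\varepsilon N$ vertices, arcs and stubs. In particular the largest skeleton component has size $o(N)$ in probability.

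**Step 2: only hubs need fail.** Let $Q=\lceil\max(K,4\Lambda/\alpha)\rceil$. A *star* is a candidate that has, in every group, at least $Q$ neighbors with no other neighbor. Stars are hubs, and they have positive limiting density because all $D_{ac}>0$. Choose $\beta_0$ so that $3\beta_0$ is smaller than both this density and $\alpha$. W.h.p. there are at least $3J$ stars, and $3J\le I$.

Define $R^{\rm hub}\ge R$ as $R$ was defined, but allowing only hubs to fail. If $S$ contains at least $J$ stars, then $R^{\rm hub}(S)=R(S)$. Indeed, if a non-hub fails, some star of $S$ survives, and exchanging their roles does not increase any $F_c$.

Suppose instead that $|S|=I$ and $S$ contains fewer than $J$ stars. Replace its $2J$ members of least degree by $2J$ stars from outside $S$. The deletions lose at most $4J\Lambda/\alpha$ clients. At least $J$ new stars survive any failure scenario, and they add at least $JQ$ clients in every group. So $R^{\rm hub}$ does not decrease. It follows that $R$ and $R^{\rm hub}$ define the same region $\mathcal R$.

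**Step 3: dualizing the failure budget.** For $0\le c\le C$, let
$$H_c(S,\lambda)=\min\{F_c(S\setminus Z)+\lambda|Z|:\ Z\subseteq S\text{ consists of hubs}\}.$$
Hub failures do not affect unmarked clients. The adversary thus picks one failure set in each skeleton component, with additive costs and a single budget constraint. Allowing a probability distribution in each component gives a linear program, whose value by duality is $\max_{\lambda\ge0}\{H_c(S,\lambda)-\lambda J\}$. An optimal vertex randomizes in at most one component. Choosing the empty set there is feasible and costs at most the size of that component. Values $\lambda>N/J$ give a negative dual objective and can be discarded. Hence, uniformly in $S$,
$$n_cR_c^{\rm hub}(S)=\max_{0\le\lambda\le2/\beta}\{H_c(S,\lambda)-\lambda\beta N\}+o(N).$$

For $y\in\mathbb R^{C+1}$ and $\lambda\in[0,2/\beta]^{C+1}$, define
$$\Gamma_N(y)=\max_{|S|\le I}\min_c\{n_cR^{\rm hub}_c(S)/N-y_c\},$$
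$$\Psi=\max_S\Big\{\min_c\big[H_c(S,\lambda_c)-(\beta\lambda_c+y_c)N\big]-Q(|S|-\alpha N)^+\Big\}.$$
A set exceeding the budget has a member of degree at most $Q$, and removing it lowers each $H_c$ by at most $Q$. So the penalty enforces the budget up to $o(N)$, and $\Gamma_N(y)=\max_\lambda\Psi/N+o(1)$.

The function $\Psi/N$ is uniformly Lipschitz in $(\lambda,y)$. Up to a rescaling of coordinates, $\mathcal R$ is the down-closed set $\{y\ge0:\Gamma_N(y)\ge0\}$, and $\Gamma_N(y-t\mathbf 1)=\Gamma_N(y)+t$. Locally uniform convergence of $\Gamma_N$ therefore implies Hausdorff convergence of $\mathcal R$. It remains to prove that $\Psi/N$ converges in probability to a constant for fixed $\lambda$ and $y$.

**Step 4: interpolation.** A *configuration* $X$ is a finite skeleton, with hub labels and with colored stubs on its non-hubs, together with a list of unmarked clients. Each of these clients has a color (its group) and a number of *slots* (its degree). Complete $X$ by a uniformly random maximum matching of stubs to slots in each color. Let $\psi(X)=\mathbb E\Psi$, where $N$ now denotes the number of candidates in $X$ and the hub labels are held fixed.

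Our multigraph, conditioned on its configuration, has exactly this law. Indeed, the probability of a completion is proportional to the product of the reciprocal factorials of its arc multiplicities.

Three properties follow from the definition of $\Psi$:

1. It changes by $O(1)$ when an arc or an isolated vertex is added.
2. It is superadditive under disjoint unions.
3. For a fixed skeleton, it has the form $\mathrm{Val}$ of Lemma 1 with respect to the unmarked clients.

Adding a stub or a slot changes $\psi$ by $O(1)$, since the two random matchings can be coupled to differ in at most two pairs.

Fix a configuration $X$ with strictly more stubs than slots in every color. Let $nX$ denote $n$ disjoint copies, and put $a_n=\psi(nX)$. We claim that, for $n=k_1+k_2$ with $1/2\le k_1/k_2\le2$,
$$a_n\ge a_{k_1}+a_{k_2}-O_X(\sqrt n).\tag{4}$$
Divide the skeleton of $nX$ into two blocks of $k_1$ and $k_2$ copies, and let $\theta_i=k_i/n$. Send every slot to a block, then match uniformly within each block and color. A *pure* client sends all its slots to one block drawn from $\theta$. A *mixed* client draws a block independently for each slot. For any assignment of these two behaviors, each block retains $\Omega(n)$ free stubs of each color, except with exponentially small probability.

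Suppose all clients are pure. The list of clients sent to block $i$ differs from that of $k_iX$ by $O(\sqrt n)$ clients in expectation. Superadditivity gives $\mathbb E\Psi\ge a_{k_1}+a_{k_2}-O(\sqrt n)$.

Suppose all clients are mixed. Given the number of slots of each color sent to each block, and barring overflow, the matching has the same conditional law as the uniform matching of $nX$. These numbers are binomial in one model and hypergeometric in the other, with equal means and variances $O(n)$. Moving a random slot to a random free stub of the other block shows that a unit change in such a number changes the conditional expectation by $O(1)$. Hence $\mathbb E\Psi=a_n+O(\sqrt n)$.

Now switch one client, with $j$ slots, from pure to mixed. Condition on the matching of all other slots, with $\Omega(n)$ free stubs of each color in each block. Given a level $t$ for which $\Psi\ge t$ is not automatic, take the set $A$ from Lemma 1(a). Among the free stubs of the client's color in block $i$, let $x_i$ be the fraction attached to candidates outside $A$. The probability of missing $A$ is
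$$\sum_i\theta_ix_i^{\,j}+O(1/n)\ \text{ if the client is pure},\qquad\Big(\sum_i\theta_ix_i\Big)^j+O(1/n)\ \text{ if it is mixed}.$$
By convexity, the second expression is at most the first plus $O(1/n)$. As the client's neighborhood varies, $\Psi$ stays in an interval of length one. Integrating over $t$ shows that the switch lowers $\mathbb E\Psi$ by at most $O(1/n)$. Summing over the $O(n)$ clients proves (4).

The theorem of de Bruijn and Erdős [16] states that near-superadditivity on this range of $k_1/k_2$, with an increasing error $\xi(n)$ satisfying $\sum_n\xi(n)/n^2<\infty$, implies that $a_n/n$ has a limit. Here the limit is finite because $a_n=O(n)$.

**Step 5: conclusion.** Fix $\varepsilon>0$. By Step 1, rounding the limiting frequencies of finitely many types gives an integer $k$ and a fixed configuration $X$ with the following property. W.h.p. the configuration of our multigraph differs from $\lfloor N/k\rfloor X$ in $O(\varepsilon N)$ vertices, arcs, stubs and slots. Taking $k$ large and adding to $X$ one non-hub with $O(\varepsilon k)$ stubs, we may assume that $X$ has strictly more stubs than slots in every color.

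The constants in property 1 do not depend on $X$. So the conditional expectation of $\Psi/N$ is w.h.p. within $O(\varepsilon)$ of the constant $\lim_na_n/(nk)$. Exchanging two matched pairs changes $\Psi$ by $O(1)$, so Azuma's inequality shows that $\Psi/N$ concentrates around that conditional expectation. Since $\varepsilon$ is arbitrary, $\Psi/N$ converges in probability to a constant. Thus $\mathcal R$ converges to a deterministic set $\mathcal R_\infty$.

Convergence of $\mathrm{OPT}$ and $W^*$ follows, and selecting $3J$ stars shows that their limits are positive. Finally, the function
$$G(W)=\max\{r_0:\ r\in\mathcal R_\infty,\ r_c\ge W\ \ \forall c\ge1\}$$
is nonincreasing. For $W<\lim W^*$ and small $\delta>0$, w.h.p.
$$G(W+\delta)-\delta\le\mathrm{OPT}^{\rm fair}(W)\le G(W-\delta)+\delta.$$
So $\mathrm{PoF}(W)$ converges at every continuity point of $G$, that is, for all but countably many such $W$. ∎
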